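# A sharp sample size threshold for finding the maximal skewness projection of scale mixtures of skew-normal vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A scale mixture of skew-normal (SMSN) vectors is asymmetric along one direction, that of its shape vector, which maximizes skewness under a known moment condition. We ask how many observations $n$ are needed to find this direction when the dimension $p$ is large and the location, scale matrix and mixing distribution are unknown. It turns out that mixing makes the problem easier. For every fixed non-degenerate mixing distribution, with no moment assumption, an explicit estimator is consistent under the optimal condition $n/p\to\infty$. When the mixing variable has a small squared coefficient of variation $\tau$, a transition occurs at $n_*=p/(b\kappa\sqrt{2\tau})$, where $b$ and $\kappa$ are the standardized mean and third moment of the skew-normal component. Above $(1+\varepsilon)n_*$ the direction can be estimated consistently in $O(np^2)$ operations. Below $(1-\varepsilon)n_*$ every polynomial estimator of degree up to a small power of $p$ is asymptotically uncorrelated with it. For the skew-t distribution with $\nu=p^c$ degrees of freedom, $0<c<1$, the threshold is an explicit multiple of $p\sqrt\nu$.

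**Keywords:** Scale mixtures of skew-normal distributions. Projection pursuit. High dimension. Low-degree polynomials.

## 1. Introduction

The $p$-dimensional skew-normal (SN) distribution of Azzalini and Dalla Valle (1996), with null location and scale matrix $\Omega$, has density

$$2\phi_p(z;\Omega)\,\Phi(\eta'z),\qquad z\in\mathbb R^p. \tag{1}$$

Here $\phi_p(\cdot\,;\Omega)$ is the centered normal density, $\Phi$ is the standard normal distribution function, and $\eta$ is the shape vector, written $\omega^{-1}\alpha$ by Azzalini and Capitanio (1999). Multiplying by an independent positive variable and adding a location gives the SMSN family of Branco and Dey (2001).

Projection pursuit with the index of Malkovich and Afifi (1973) looks for the most skewed projection. Its direction is $\eta$ for SN vectors (Loperfido, 2010), for skew-t vectors (Arevalillo and Navarro, 2015), and for SMSN vectors satisfying a moment condition (Arevalillo and Navarro, 2018). The last paper leaves the inferential problem open. In its simulations with $n=100$ and $n=500$, the error of the sample maximal skewness grows quickly with the dimension and with the tail weight.

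We show that, for finding the direction, heavy tails are an advantage. For the skew-t distribution with $\nu$ degrees of freedom and $\alpha_*^2=\eta'\Omega\eta$, the required sample sizes are as follows.

| Tail weight | Unlimited computation | Fast estimation |
|---|---|---|
| any fixed $\nu>0$ | $n\gg p$ | $n\gg p$ |
| $\nu=p^c$, $0<c<1$ | $n\gg p$ | $\dfrac{[\pi+(\pi-2)\alpha_*^2]^2}{2(4-\pi)\alpha_*^4}\;p\sqrt\nu$ |
| $\nu\ge p$, including the SN | $n\gg p$ | $p^{3/2+o(1)}$ |

The upper bounds in the last column are attained in $O(np^2)$ operations with all parameters unknown. In its last two rows, the matching lower bounds are unconditional theorems about polynomial estimators of growing degree. Such bounds are the usual evidence of computational hardness (Schramm and Wein, 2022), but they do not cover all fast algorithms.

Skewness projection pursuit has been studied in fixed dimension, for instance by Radojičić et al. (2021). In high dimension, the order $p^{3/2}$ is known for Gaussian hidden direction models whose signal first appears in third moments (Dudeja and Hsu, 2022; Damian et al., 2024). Joshi et al. (2025) treat spherical single-index regression and stress the role of the radius. Tang et al. (2026) study the estimation of cumulant tensors, and Liu et al. (2026) use third moments to learn a truncated normal distribution. It is also known that the Fisher information singularity of the SN family disappears for finite $\nu$ (see Hallin and Ley, 2012). To our knowledge, the effect of the mixing distribution on the threshold has not been determined before, even in order of magnitude.

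Several ideas come from earlier work. Montanari and Richard (2014) showed that weak side information can start a tensor iteration. Lower bounds through cumulants are due to Schramm and Wein (2022). Sohn and Wein (2025) and Fu and Sohn (2026) obtained sharp thresholds in matrix, graph and tensor models, where tree-shaped polynomials play the leading role. Our sample splitting is a form of color coding (Alon et al., 1995), used for estimation by Hopkins and Steurer (2017). In the present problem there is no side information, so the weak signal has to be extracted from the radii of the observations. Moreover, the Gaussian part of the model depends on the unknown direction, so the cumulant bound for additive noise does not apply directly.

Section 2 sets up the model. Section 3 proves the results and applies them to four standard families. Section 4 gives concluding remarks.

## 2. Scale mixtures of skew-normal distributions

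**Definition 1.** Let $Z$ have density (1), and let $S>0$ be independent of $Z$ with distribution $H$. Then $X=\xi+SZ$ is an SMSN vector.

With $V\sim N(0,1)$, put

$$b=\Big(\frac{2\alpha_*^2}{\pi+(\pi-2)\alpha_*^2}\Big)^{1/2},\qquad \zeta=b\big(\sqrt{\pi/2}\,|V|-1\big).$$

The variable $\zeta$ has mean zero, variance $\lambda^2=(\pi/2-1)b^2<1$ and third moment

$$\kappa=\tfrac{4-\pi}{2}\,b^3<1 .$$

By the canonical form of Azzalini and Capitanio (1999) and Capitanio (2012),

$$X=\xi+S\,L(bu+W). \tag{2}$$

Here $L$ is invertible and $u$ is the unit vector along $L'\eta$. The component $\langle u,W\rangle$ is distributed as $\zeta$ plus an independent $N(0,1-\lambda^2)$ variable. The component of $W$ orthogonal to $u$ is standard normal and independent of $\langle u,W\rangle$. Thus $W$ has mean zero and identity covariance.

We measure the accuracy of a direction $d$ by the affine invariant quantity

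$$\rho(d)=\operatorname{corr}(d'Z,\eta'Z)=\langle L'd,u\rangle/|L'd| .$$

An estimator $\hat d$, computed from $n$ independent copies of $X$, is *consistent* if $\rho(\hat d)\to1$ in probability.

All limits are taken as $p\to\infty$. The quantities $n,\xi,\Omega,\eta,H$ may depend on $p$, and $\alpha_*$ is assumed to converge to a limit in $(0,\infty)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm. Vector and matrix error terms refer to the first two norms. The letter $C$ denotes constants independent of $p$.

We use three standard facts (Vershynin, 2018; Janson, 1997).

* For $m\ge p$ independent copies of a vector with bounded sub-Gaussian norm, the sample second moment matrix has error $O_P(\sqrt{p/m})$. The singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+O_P(1)$ of $\sqrt m$.
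* (Hanson–Wright) If $V$ has independent centered coordinates with bounded sub-Gaussian norms, then $P(|V'QV-EV'QV|>t)\le2\exp[-C^{-1}\min(t^2/\|Q\|_F^2,\,t/\|Q\|)]$.
* (Hypercontractivity) A polynomial $F$ of degree $D$ in Gaussian variables satisfies $\|F\|_4\le3^{D/2}\|F\|_2$, and hence $\|F\|_2\le3^D\|F\|_1$.

## 3. Estimation of the maximal skewness direction

Our estimators discard all observations beyond the first $p^{7/4}$. This does not affect the hypotheses under which we prove consistency, so we assume $n\le p^{7/4}$ in Sections 3.1 and 3.2.

### 3.1. Non-degenerate mixing distributions

We first need a scatter matrix that requires no moments. The following one is a single step of the iteration of Tyler (1987), applied to differences as in Dümbgen (1998).

**Lemma 1.** Suppose that $H$ converges weakly to a distribution on $(0,\infty)$, and that $p\ll m\le p^2$. Let $\Delta_1,\dots,\Delta_{4p+m}$ be differences of disjoint pairs of observations, and put

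$$A=\frac1p\sum_{i\le4p}\Delta_i\Delta_i',\qquad \hat\Sigma=\frac1m\sum_{i>4p}\frac{\Delta_i\Delta_i'}{\Delta_i'A^{-1}\Delta_i}.$$

Then $\hat\Sigma$ is a positive multiple of $L\,(I+c_Huu'+o_P(1))\,L'$. Here $c_H=b^2E[(S-\tilde S)^2/(S^2+\tilde S^2)]\in[0,b^2]$, where $\tilde S$ is an independent copy of $S$.

**Proof.** By equivariance, take $L=I$ and let $u$ be the first coordinate vector. Write $\Delta_i=d_iV_i$ with $d_i^2=S_i^2+\tilde S_i^2$. The first coordinate of $V_i$ is symmetric with variance $1+c_H$. Given the scales, it is uniformly sub-Gaussian with second moment in $[1,1+b^2]$. The other coordinates are standard normal and independent of the first coordinate and the scales.

Choose $0<d_-<d_+$ with $P(d_-\le d_i\le d_+)\ge0.9$ for all $p$. With probability tending to one, at least $2p$ of the first $4p$ indices have $d_i\ge d_-$, and at most $p/2$ have $d_i>d_+$.

Form a matrix whose rows are the first $2p$ vectors $V_i$ with $d_i\ge d_-$. Its last $p-1$ columns are Gaussian, with all singular values of order $\sqrt p$. The first column is independent of them and has norm of order $\sqrt p$, and a fraction $1/2+o_P(1)$ of its squared norm is orthogonal to their span. The smallest singular value of the whole matrix is therefore of order $\sqrt p$, which gives $\|A^{-1}\|\le C$.

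Deleting the terms with $d_i>d_+$ changes $A$ by rank at most $p/2$ and leaves a matrix of norm at most $C$. Hence $\operatorname{tr}A^{-1}\ge p/C$.

Consequently $Q=A^{-1}/\operatorname{tr}A^{-1}$ has trace one and norm $O(1/p)$, with probability tending to one. The Hanson–Wright inequality and a union bound give $\max_{i>4p}|V_i'QV_i-1|=o_P(1)$. So $(\operatorname{tr}A^{-1})\hat\Sigma$ lies between the matrices $(1\pm o_P(1))\,m^{-1}\sum_{i>4p}V_iV_i'$, and both equal $I+c_Huu'+o_P(1)$. ∎

Compute $\hat\Sigma$ from half of the sample, and call the other half $X_0,\dots,X_m$. Define

$$R_i=(X_i-X_0)'\hat\Sigma^{-1}(X_i-X_0),\qquad w_i=e^{-R_i/R_1},$$

$$\hat\mu_j=\frac{\sum_{i\ge2}w_i^jX_i}{\sum_{i\ge2}w_i^j}\quad(j=1,2),\qquad \hat d=\hat\Sigma^{-1}(\hat\mu_1-\hat\mu_2). \tag{3}$$

**Theorem 1.**

(a) If $H$ converges weakly to a non-degenerate distribution $H_\infty$ on $(0,\infty)$ and $n/p\to\infty$, the estimator (3) is consistent.

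(b) If $n=O(p)$, then, whatever $H$ is, no estimator is consistent for all directions of $\eta$.

**Proof.** (a) Take $L=I$ and $\xi=0$, and rescale $\hat\Sigma$ so that $\hat\Sigma^{-1}=(I+c_Huu')^{-1}+o_P(1)$. The vectors $V_i=(X_i-X_0)/(S_i^2+S_0^2)^{1/2}$ are distributed as in Lemma 1. A union bound gives $|V_i|^2=p(1+o_P(1))$ and $\langle u,V_i\rangle^2=o_P(p)$, uniformly in $i$. Hence $R_i=p(S_i^2+S_0^2)(1+o_P(1))$ uniformly.

The variable $q=S_0^2+S_1^2$ is tight in $(0,\infty)$. With $\bar w_i=e^{-(S_i^2+S_0^2)/q}$, it follows that

$$\max_i\,(1+S_i)\,|w_i^j-\bar w_i^j|=o_P(1).$$

The matrix with rows $bu+W_i$ has norm $O_P(\sqrt m)$. Replacing $w_i$ by $\bar w_i$ therefore changes $m^{-1}\sum w_i^jS_i(bu+W_i)$ by $o_P(1)$. Given the scales, $m^{-1}\sum\bar w_i^jS_iW_i$ has mean square $O(qp/m)$, so it is negligible. The law of large numbers now gives

$$\hat\mu_j=b\,m_j(q)\,u+o_P(1),\qquad m_j(q)=\frac{\int se^{-js^2/q}\,dH_\infty(s)}{\int e^{-js^2/q}\,dH_\infty(s)} .$$

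Reweighting a non-degenerate distribution by a strictly decreasing function lowers its mean. Thus $m_1-m_2$ is positive and continuous on $(0,\infty)$, and $\hat d$ is a positive multiple of $u+o_P(1)$.

(b) Take $\xi=0$, $\Omega=I$ and $\eta=\alpha_*u$, and reveal the scales. We have $(\log\Phi)''\ge-1$ and $EZZ'=I$. So the Kullback–Leibler divergence between the samples with directions $u$ and $\tilde u$ is at most $n\alpha_*^2|u-\tilde u|^2/2$.

For each $r\in(0,1)$ there are $e^{p/C}$ unit vectors with mutual distances in $[r,2r]$, where $C$ does not depend on $r$. For small fixed $r$, Fano's inequality shows that every rule for choosing among them has maximal error probability at least $1/2$. Consistency would imply $\hat d/|\hat d|-u\to0$ in probability, a contradiction. ∎

### 3.2. Main contribution: estimation above the threshold

Theorem 1(a) fails to cover the SN distribution, and we now examine the passage to that case. Normalize $ES=1$, and put $s=S-1$ and $\tau=Es^2$. We assume

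$$\tau\to0,\qquad \|S-S^{-1}\|_{12}=O(\sqrt\tau). \tag{R}$$

Then both $\|s\|_{12}$ and $\|s/S\|_{12}$ are $O(\sqrt\tau)$. The condition $\frac4\pi(ES)^2\ge ES^2$ of Arevalillo and Navarro (2018) holds for large $p$, so $\eta$ is the maximal skewness direction. Define

$$\boxed{\,n_*=\frac{p}{b\kappa\sqrt{2\tau}}\,}$$

with $n_*=\infty$ if $\tau=0$.

The following heuristic explains this value and is not used in the proofs. Correlating the observations with their radii gives a direction whose squared accuracy is about $r^2=nb^2\tau/p$. Feeding that direction into the third moments suggests the recursion $r^2\mapsto(n/p)(b^2\tau+\kappa^2r^4/2)$. This recursion has no fixed point exactly when $n>n_*$.

Assume $n/p\to\infty$, fix $\theta\in(0,1/5)$, and set aside five parts of the sample, each of size $\lfloor\theta n\rfloor$. From the first, compute $\hat\Sigma$ and its Cholesky factor $\hat L$. From the second, compute the sample mean $\hat\mu$. For any other observation, put

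$$Y=\hat L^{-1}(X-\hat\mu),\qquad \ell=|Y|^2-(\text{average of }|Y|^2\text{ over the third part}).$$

The directions constructed below are equivariant under rotations and rescalings of $Y$. Since $c_H\to0$, Lemma 1 allows us to assume

$$Y=B(sbu+SW)+e,\qquad \|B-I\|\to0,\qquad |e|\to0,$$

where $a=Bu$ is a unit vector. We condition on the first three parts, passing to subsequences along which their errors converge almost surely. A vector $v$ yields the direction $d=(\hat L')^{-1}v$, with $\rho(d)=(1+o(1))\langle a,v\rangle/|v|$. It is therefore enough to estimate $a$.

For a vector $z$ and a symmetric matrix $Q$, define the bilinear map

$$[z,Q](v,w)=z\langle v,Qw\rangle+Qv\langle z,w\rangle+Qw\langle z,v\rangle .$$

Let $\bar T(v,w)=E\,Y\langle Y,v\rangle\langle Y,w\rangle$, and let $T$ be the same map with $Y-e$ in place of $Y$.

**Lemma 2.** Under (R), the following hold.

(a) For large $p$, $\|\langle Y,v\rangle\|_{12}\le C|v|$ with an absolute constant $C$.

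(b) For some $\tilde\kappa=\kappa+o(1)$ and $\beta=2b\tau(1+o(1))$,
$$T=[\tilde\kappa a/3,aa']+[\beta a,BB'],\qquad \bar T=T+[e,\operatorname{Cov}Y+ee'/3].$$

(c) We have $\|\ell\|_4^2=O(p(1+p\tau))$ and $E(\ell Y)=(\kappa+2bp\tau)(a+o(1))$. If $p\tau\to\infty$, then $\|\ell/(2p\sqrt\tau)-s/\sqrt\tau\|_4\to0$.

**Proof.** Part (a) holds because $W$ is uniformly sub-Gaussian. Expanding the third moments gives (b), with $\tilde\kappa=\kappa ES^3+b^3Es^3$ and $\beta=bE(sS^2)=b(2\tau+Es^3)$.

For (c), in $L^4$ we have $|Y|^2=S^2\operatorname{tr}BB'+O(\sqrt p)$. Therefore

$$\ell-E\ell=(2s+s^2-\tau)\operatorname{tr}BB'+O(\sqrt p).$$

The quantity $E\ell$ is the error of the average over the third part. It is of order $\sqrt{p(1+p\tau)/n}=o(\sqrt{1+p\tau})$. This proves both statements about $L^4$ norms. Finally, taking the trace of $T$ over its two arguments,

$$E(\ell Y)=(\tilde\kappa+\beta\operatorname{tr}BB')a+2\beta BB'a+2\operatorname{Cov}(Y)e+(E\ell)e .\qquad∎$$

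Fix $k\ge1$, and put $N=2k+1$ and $K=N^2$. Divide the observations outside the five parts into $K$ blocks of equal size $m$. For block $c$, define

$$h_c=\frac1m\sum_{i\in c}\ell_iY_i,\qquad T_c(v,w)=\frac1m\sum_{i\in c}Y_i\langle Y_i,v\rangle\langle Y_i,w\rangle .$$

The vector $h_c$ is a version of the skewness vector of Móri et al. (1994).

In this subsection, a *tree* is a rooted tree whose vertices have zero or two unordered children and carry distinct labels from $\{1,\dots,K\}$. If $t$ is a single vertex with label $c$, put $v_t=h_c$. If its root has label $c$ and subtrees $t_1,t_2$, put $v_t=T_c(v_{t_1},v_{t_2})$. Let $\hat v$ be the sum of $v_t$ over all trees with $N$ vertices. With $C_k=\binom{2k}{k}/(k+1)$, the number of these trees is

$$\mathcal N=2^{-k}C_k\,K(K-1)\cdots(K-N+1)\ \ge\ 2^{-k-1}C_kK^N. \tag{4}$$

**Lemma 3.** Assume (R), $p\tau\to\infty$ and $Km/n_*\to\Lambda\in(0,\infty)$. Then

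$$\kappa^2\,\frac{Km}{p}\,\frac{\langle a,\hat v\rangle^2}{|\hat v|^2}\ \ge\ 4^{-k-1}C_k\Lambda^{2k+2}-o_P(1).$$

**Proof.** By homogeneity we may divide $\ell$ by $2p\sqrt\tau$. Put $x=p/m$. This is of order $\sqrt\tau$, so $x\to0$ and $x\sqrt p\to\infty$.

For each observation, obtain a standard normal vector $G$ from $W$ by replacing $\langle u,W\rangle$ with an independent $N(0,1)$ variable. Define $h_c^\circ$, $T_c^\circ$ and $v_t^\circ$ by using $(s/\sqrt\tau,G)$ in place of $(\ell,Y)$. We have

$$\|\langle Y-G,v\rangle\|_6\le C|\langle u,v\rangle|+o(1)|v|,\qquad \||Y-G|\|_6=o(\sqrt p). \tag{5}$$

For a random vector $v$, let $\|v\|_2^2=E|v|^2$ and $\|v\|_*^2=\|Evv'\|_F$. Then $\|\cdot\|_*$ is a norm, being the Schatten 4-norm of the map $z\mapsto\langle z,v\rangle$ into $L^2$. For independent $v$ and $w$,

$$\|\langle z,v\rangle\|_2\le|z|\,\|v\|_*,\qquad\|\langle v,Qw\rangle\|_2\le\|Q\|\,\|v\|_*\|w\|_* .$$

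With Lemma 2(b), these give

$$\begin{aligned}\|\bar T(v,w)\|_*&\le C\|v\|_*\|w\|_*,\\ \|\bar T(v,w)\|_2&\le C\|v\|_*\|w\|_*+o(1)\big(\|v\|_2\|w\|_*+\|v\|_*\|w\|_2\big).\end{aligned} \tag{6}$$

*Step 1: comparison with Gaussian data.* We prove by induction that a tree with $M=2j+1$ vertices satisfies

$$\begin{gathered}Ev_t=\kappa^j(b\sqrt\tau)^{j+1}(a+o(1)),\qquad \|v_t-Ev_t\|_*^2=o(x^{M+1}),\\ \|v_t^\circ\|_2^2=O(x^M),\qquad \|v_t-v_t^\circ\|_2^2=o(x^M).\end{gathered} \tag{7}$$

Note that (7) implies $\|v_t\|_*^2=O(x^{M+1})$ and $\|v_t\|_2^2=O(x^M)$.

For a single vertex, the mean is given by Lemma 2(c). The covariance has operator norm $O(1/m)$, and hence Frobenius norm $O(x/\sqrt p)=o(x^2)$. Also $\|h_c^\circ\|_2^2=x$. By (5) and Lemma 2(c),

$$\|h_c-h_c^\circ\|_2^2\le|Eh_c|^2+m^{-1}E|\ell Y-sG/\sqrt\tau|^2=o(x).$$

Now let $v_t=T_c(v_1,v_2)$, and put $\tilde T=T_c-\bar T$. The two subtrees and block $c$ are independent. Thus $Ev_t=\bar T(Ev_1,Ev_2)$, which gives the stated mean. Next,

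$$v_t-Ev_t=\tilde T(v_1,v_2)+\bar T(v_1-Ev_1,v_2)+\bar T(Ev_1,v_2-Ev_2).$$

By Lemma 2(a), the second moment matrix of the first term has operator norm at most $C\|v_1\|_2^2\|v_2\|_2^2/m$. Its Frobenius norm is therefore $O(x^M/\sqrt p)=o(x^{M+1})$. The other two terms satisfy the required bound by (6).

For the last two claims, we have $E|T_c^\circ(v,w)|^2\le Cx|v|^2|w|^2$ for fixed $v,w$, which bounds $\|v_t^\circ\|_2$. Moreover, $\tilde T-T_c^\circ$ is an average of independent centered terms, so (5) and Hölder's inequality give

$$E|(\tilde T-T_c^\circ)(v,w)|^2\le Cx\big(o(1)|v|^2|w|^2+\langle u,v\rangle^2|w|^2+|v|^2\langle u,w\rangle^2\big).$$

By these two bounds and (6), each term on the right of

$$v_t-v_t^\circ=\bar T(v_1,v_2)+(\tilde T-T_c^\circ)(v_1,v_2)+T_c^\circ(v_1-v_1^\circ,v_2)+T_c^\circ(v_1^\circ,v_2-v_2^\circ)$$

has mean square $o(x^M)$. This proves (7).

*Step 2: orthogonality.* For trees $t,t'$ with $N$ vertices and for $r=1,2$, we claim that

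$$E\langle v_t^\circ,v_{t'}^\circ\rangle^r=x^{rN}\big(\mathbf 1_{t=t'}+o(1)\big). \tag{8}$$

Join the roots of $t$ and $t'$ by an edge, and take $r$ copies of the result. This graph has $2rN$ vertices and $r(2N-1)$ edges. The left side of (8) is $m^{-2rN}$ times a sum over assignments of observations to vertices, each observation taken from the block that labels its vertex. The summand is the expectation of a product with a factor $\langle G_i,G_{i'}\rangle$ for each edge and a factor $s_i/\sqrt\tau$ for each leaf.

Group into classes the vertices that receive the same observation. A class has at most four vertices, so the moments of $s/\sqrt\tau$ that occur are bounded. Every vertex has odd degree, so a singleton class gives expectation zero. We may therefore assume that there are at most $rN$ classes.

Wick's formula pairs the edge ends within each class. This joins the edges into cycles, and each cycle contributes a factor $p$. Only an edge joining two roots can form a cycle by itself, since every other edge joins different labels. Hence there are at most $rN$ cycles. Equality requires that every root edge be a cycle and that all other cycles have length two.

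A pattern of classes and pairings contributes $o(x^{rN})$ unless it has $rN$ classes and $rN$ cycles. In that case all classes are pairs, and the two roots of each copy form a class. An edge from the root of $t$ to a child cannot form a cycle with its sibling edge, because the two children have different labels. It must form a cycle with an edge from the root of $t'$ to a child, and these two children then form a class.

Continuing down the trees shows that $t=t'$ and that the pattern is unique. This pattern contributes $x^{rN}(1+o(1))$, which proves (8).

*Step 3: conclusion.* By (7), (8) and Chebyshev's inequality,

$$\langle a,\hat v\rangle=\mathcal N\kappa^k(b\sqrt\tau)^{k+1}(1+o_P(1)),\qquad|\hat v|^2=\mathcal Nx^N(1+o_P(1)).$$

The lemma follows from (4) and $\kappa^2b^2\tau(Km/p)^2\to\Lambda^2/2$. ∎

Since $4^{-k}C_k$ decays only polynomially, the bound in Lemma 3 tends to infinity with $k$ whenever $\Lambda>1$. The next lemma turns a large value of this bound into consistency.

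Start from a unit vector $v_1$ that is independent of the fourth part. For $j=1,\dots,J=\lceil\log_2(n/p)\rceil$, take $m_j=\lfloor\theta n/(8j^2)\rfloor$ new quadruples from that part. Let $v_{j+1}$ be the normalized average, over these quadruples, of

$$(Y_1-Y_2)\langle Y_1-Y_3,v_j\rangle\langle Y_1-Y_4,v_j\rangle .$$

**Lemma 4.** Assume (R) and $n/p\to\infty$. There is a constant $M_\theta$, depending only on $\theta$, with the following property. If $\kappa^2\langle a,v_1\rangle^2n/p\ge M_\theta$ with probability tending to one, then $\langle a,v_{J+1}\rangle\to1$ in probability.

**Proof.** Given $v_j$, the average equals $T(v_j,v_j)+\Delta_j$, where $\Delta_j$ is an average of independent centered vectors. By Lemma 2(a), these vectors have bounded fourth moments in every direction. Therefore

$$E\langle a,\Delta_j\rangle^2\le\frac C{m_j},\qquad E|\Delta_j|^2\le\frac{Cp}{m_j},\qquad\operatorname{Var}|\Delta_j|^2\le C\Big(\frac{p^2}{m_j^3}+\frac p{m_j^2}\Big).$$

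Recall that $n\le p^{7/4}$, so $J=O(\log p)$. By Chebyshev's inequality there is $C_\theta\ge1$ such that, with probability tending to one, for all $j\le J$,

$$|\Delta_j|\le C_\theta\,j\sqrt{p/n},\qquad|\langle a,\Delta_j\rangle|\le p^{1/10}m_j^{-1/2}=o(p/n).$$

For a unit vector $v$ with $r=\langle a,v\rangle$, Lemma 2(b) gives

$$T(v,v)=(\tilde\kappa r^2+\beta v'BB'v)\,a+2\beta rBB'v=(\kappa r^2+\beta)(a+o(1)).$$

The error is uniform in $v$, because $2\beta|r|\le\sqrt{\beta/\kappa}\,(\kappa r^2+\beta)$. Put $r_j=\langle a,v_j\rangle$. Whenever $r_j^2\ge p/n$, we obtain

$$r_{j+1}\ge(1-o(1))\frac{\kappa r_j^2}{\kappa r_j^2+C_\theta j\sqrt{p/n}}. \tag{9}$$

In particular, if $\kappa|r_j|\sqrt{n/p}\ge6C_\theta j$, then $r_{j+1}\ge\min(1/3,2|r_j|)$.

Take $M_\theta=36C_\theta^2$. Since $2^{j-1}\ge j$ and $J=o(\sqrt{n/p})$, induction gives $|r_j|\ge\min(1/3,2^{j-1}|r_1|)$ for $j\le J$. Thus $|r_J|\ge1/3$, and (9) gives $r_{J+1}\to1$. ∎

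**Theorem 2.** Assume (R).

(a) For every $\varepsilon>0$ there is an estimator that depends only on $\varepsilon$ and the data, uses $O_\varepsilon(np^2)$ operations, and is consistent if either

$$\text{(i)}\quad p\tau\to\infty\ \text{ and }\ n\ge(1+\varepsilon)n_*,\qquad\text{or}\qquad\text{(ii)}\quad n/p^{3/2}\to\infty .$$

(b) With no restriction on computation, there is a consistent estimator whenever $n/p\to\infty$.

**Proof.** (a) Choose $\theta$ so that $(1-5\theta)(1+\varepsilon)=1+\varepsilon/2$. Then choose $k$ so that

$$4^{-k-1}C_k(1+\varepsilon/2)^{2k+2}>M_\theta .$$

Run the iteration of Lemma 4 twice, from $\hat v/|\hat v|$ and from $h_1/|h_1|$. Keep the output $v$ with the larger average of $\langle Y,v\rangle^3$ over the fifth part. Standardization costs $O(np^2)$ operations, and the rest costs $O_\varepsilon(np)$.

For either output, that average equals $\kappa\langle a,v\rangle^3+o_P(1)$. It is therefore enough that one of the two runs succeeds.

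By passing to subsequences, assume that $n/n_*$ converges in $[0,\infty]$. If (i) holds with a finite limit, Lemma 3 applies with $\Lambda\ge1+\varepsilon/2$, and the first run succeeds.

In the remaining cases, $(1+p\tau)n^2/p^3\to\infty$. By Lemma 2, $h_1$ has mean $(\kappa+2bp\tau)(a+o(1))$ and covariance of operator norm $O(p(1+p\tau)/n)$. Hence

$$\frac pn\,\frac{|h_1|^2}{\langle a,h_1\rangle^2}=O_P\Big(\frac pn+\frac{p^3}{(1+p\tau)n^2}\Big)=o_P(1),$$

and the second run succeeds.

(b) Let $\psi(y)$ be the cube of $y$ after clipping it to $[-R,R]$, where $R=(n/p)^{1/8}$. Maximize over unit vectors $v$ the average of $\psi(\langle Y,v\rangle)$ on the fifth part. The function $\psi$ is $3R^2$-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991), the average deviates from its mean by $O_P(R^2\sqrt{p/n})=o_P(1)$, uniformly in $v$. By Lemma 2, that mean is $\kappa\langle a,v\rangle^3+o(1)$ uniformly. The maximizer therefore satisfies $\langle a,v\rangle\to1$ in probability. ∎

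### 3.3. Main contribution: failure below the threshold

Let $u\sim N(0,I/p)$ be conditioned on the event $\mathcal G=\{||u|-1|\le p^{-1/4}\}$. Put $\Gamma=I-\lambda^2uu'$, whose eigenvalues are bounded away from zero for large $p$. Consider the observations

$$X_i=-bu+S_i\big((b+\zeta_i)u+\Gamma^{1/2}G_i\big), \tag{10}$$

where $u$, the scales $S_i$, the copies $\zeta_i$ of $\zeta$ and the standard normal vectors $G_i$ are independent. Given $u$, this is an SMSN sample with $\Omega=I+b^2uu'$ and with $\eta$ along $u$. It has the form (2) with $L=I$ and with $b|u|=b+o(1)$ in place of $b$. So Theorem 2 applies to it, with asymptotically the same $n_*$.

Consider estimators $f$ with values in $\mathbb R^p$ whose coordinates are polynomials of degree at most $D$ in $X_1,\dots,X_n$. We allow the coefficients to be arbitrary measurable functions of the unobserved scales $S_1,\dots,S_n$. Define

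$$\operatorname{Corr}_D=\sup_f\frac{E\langle f,u\rangle}{(E|f|^2)^{1/2}},$$

where the supremum is over such $f$ with $0<E|f|^2<\infty$.

In the next two lemmas the scales are fixed, and all error terms are uniform in them. Then $f$ is a polynomial in

$$U_i=X_i/S_i=(a_i+\zeta_i)u+\Gamma^{1/2}G_i,\qquad a_i=b(1-1/S_i).$$

Let $\kappa_r$ be the cumulants of $\zeta$. We have $\kappa_3=\kappa$, and $|\kappa_r|\le C^rr!$ because the cumulant generating function is analytic near zero. For $\vartheta=(\vartheta_1,\dots,\vartheta_n)\in\mathbb R^{np}$ near zero, the expectation given $u$ satisfies

$$E_ue^{\langle\vartheta,U\rangle}=e^{|\vartheta|^2/2+\Psi},\qquad\Psi=\sum_i\Big(a_i\langle\vartheta_i,u\rangle+\sum_{r\ge3}\frac{\kappa_r}{r!}\langle\vartheta_i,u\rangle^r\Big). \tag{11}$$

There is no quadratic term in $\Psi$, because the variance of $\zeta_i$ cancels against $\Gamma$.

Write $\bar E$ for expectation over the unconditioned Gaussian vector $u$. Define the formal power series $g(\vartheta)=\bar E(ue^\Psi)/\bar Ee^\Psi$. Let $g_k=\nabla^kg(0)$ and $N_k=|g_k|^2/k!$, and note that $g_0=0$.

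**Lemma 5.** If $D^3=o(p)$, then

$$|E\langle f,u\rangle|\le\Big[(1+o(1))\Big(\sum_{k\le D}N_k\Big)^{1/2}+o(1)\Big](E|f|^2)^{1/2}.$$

**Proof.** For every $u\in\mathbb R^p$, use the coefficients of (11) to define $E_u$ as a linear functional on polynomials. Then $E_uf$ is a polynomial of degree at most $D$ in $u$.

By definition, $\bar E[uE_ue^{\langle\vartheta,U\rangle}]=g(\vartheta)\,\bar EE_ue^{\langle\vartheta,U\rangle}$. Multiplying the exponential by a coordinate of $\vartheta$ is the same as differentiating it in $U$. Comparing coefficients therefore gives $\bar EF=\bar ER$, where

$$F(u)=\langle u,E_uf\rangle,\qquad R(u)=\sum_{k\le D}\frac1{k!}\langle g_k,E_u\nabla^kf\rangle .$$

Let $u\in\mathcal G$. Given the $\zeta_i$, the vectors $U_i$ are independent and Gaussian with covariance $\Gamma$. Parseval's identity for Hermite expansions, followed by Jensen's inequality in the $\zeta_i$, yields

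$$\sum_k\frac1{k!}\big|(\Gamma^{1/2})^{\otimes k}E_u\nabla^kf\big|^2\le E_u|f|^2 .$$

Here $\Gamma$ acts on the $\mathbb R^p$ index of each derivative. By the Cauchy–Schwarz inequality,

$$R(u)^2\le E_u|f|^2\ \sum_{k\le D}\frac1{k!}\big\langle g_k,(\Gamma^{-1})^{\otimes k}g_k\big\rangle. \tag{12}$$

For each $u$, the operator $(\Gamma^{-1})^{\otimes k}$ has norm exponential in $k$. Averaging over $u$ removes this loss, because $g_k$ does not depend on $u$. On $\mathcal G$ we have $\Gamma^{-1}\preceq I+C\bar u\bar u'$, where $\bar u=u/|u|$. If $\tilde u$ is an independent copy of $\bar u$, then

$$\|\bar E(\bar u\bar u')^{\otimes j}\|_F^2=\bar E\langle\bar u,\tilde u\rangle^{2j}\le(2j-1)!!\,p^{-j}\le(j/p)^j .$$

Expanding the tensor power gives, for $k\le D$,

$$\|\bar E(I+C\bar u\bar u')^{\otimes k}\|\le(1+C\sqrt{D/p})^D=1+o(1).$$

By (12) and the Cauchy–Schwarz inequality in $u$,

$$\bar E[|R|;\mathcal G]\le(1+o(1))\Big(E|f|^2\sum_{k\le D}N_k\Big)^{1/2}.$$

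Also $\bar E[|F|;\mathcal G]\le2(E|f|^2)^{1/2}$.

Finally, $\mathcal G^c$ has Gaussian probability at most $2e^{-\sqrt p/C}$, and $F,R$ have degree at most $D+1=o(\sqrt p)$. Hypercontractivity gives $\bar E[|F|;\mathcal G^c]=o(1)\bar E[|F|;\mathcal G]$, and likewise for $R$. The lemma follows from $|\bar E[F;\mathcal G]|\le\bar E|R|+\bar E[|F|;\mathcal G^c]$. ∎

**Lemma 6.** Put $A=\sum_ia_i^2$. Suppose that $D^{18}=o(p)$, $D^2=o(n/p)$ and, for a fixed $\varepsilon>0$,

$$2\kappa^2\,\frac np\Big(\frac Ap+\sqrt{\frac Dp}\Big)\le1-\varepsilon. \tag{13}$$

Then $\sum_{k\le D}N_k\le(1+o(1))\,p/(n\kappa^2)$.

**Proof.** *Step 1: diagrams.* Let $P$ be a partition of $\{1,\dots,k\}$ into singletons and *large* blocks, meaning blocks of size at least three. Define $v_P\in(\mathbb R^n)^{\otimes k}$ as follows. Its entry at $(i_1,\dots,i_k)$ vanishes unless the indices are constant on blocks. Otherwise it is the product of $a_{i_l}$ over the singletons $\{l\}$ and of $\kappa_{|B|}$ over the large blocks $B$.

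For a perfect matching $M$ of $\{0,1,\dots,k\}$, let $e_M\in(\mathbb R^p)^{\otimes(k+1)}$ be the indicator that matched indices agree. The pair $(P,M)$ defines a multigraph whose vertices are $\{0\}$ and the blocks of $P$, and whose edges are given by $M$.

The chain rule and Wick's formula express $\nabla^k\bar E(ue^\Psi)$ at zero as $p^{-(k+1)/2}\sum_{P,M}v_P\otimes e_M$. Separating the connected component of $0$ from the rest gives Leibniz's rule for the product $g\cdot\bar Ee^\Psi$. Hence $g_k=0$ for even $k$, and for odd $k$,

$$g_k=p^{-(k+1)/2}\sum_{(P,M)\text{ connected}}v_P\otimes e_M. \tag{14}$$

*Step 2: the terms are nearly orthogonal.* The Gram matrix of the $e_M$ has nonnegative entries. Its row sums all equal $E|G_1|^{k+1}=p(p+2)\cdots(p+k-1)$. Its norm is therefore $(1+o(1))p^{(k+1)/2}$, uniformly for $k\le D$.

Let $d(P,P')$ count the large blocks that belong to exactly one of $P$ and $P'$. We claim that

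$$|\langle v_P,v_{P'}\rangle|\le n^{-d(P,P')/6}\,|v_P|\,|v_{P'}|. \tag{15}$$

The inner product factors over the blocks of the finest common coarsening of $P$ and $P'$. Suppose that such a block contains $\sigma$ singletons and $t$ large blocks, counted in both partitions. Apart from cumulants, it contributes $\sum_ia_i^\sigma$ to the inner product and $A^{\sigma/2}n^{t/2}$ to the product of the norms. These agree for a block common to $P$ and $P'$. Otherwise $\sigma+t\ge3$, and the absolute value of their ratio is at most

$$n^{-t/2}\ \ (\sigma\ge2),\qquad n^{-(t-1)/2}\ \ (\sigma=1,\ t\ge2),\qquad n^{-(t-2)/2}\ \ (\sigma=0,\ t\ge3).$$

Each bound is at most $n^{-t/6}$, which proves (15). (If $A=0$, partitions with singletons have $v_P=0$ and can be omitted.)

Put $w_P=\prod_{B\text{ large}}D^{3-|B|}\le1$. A partition $P'$ is determined by the large blocks removed from $P$ and those added. Therefore

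$$\sum_{P'}n^{-d(P,P')/6}w_{P'}\le(1+n^{-1/6})^D\exp\Big(n^{-1/6}\sum_{r\ge3}\binom krD^{3-r}\Big)\le e^{(D+D^3)n^{-1/6}}=1+o(1).$$

Combine this with (15) and the inequality $2|v_P||v_{P'}|\le|v_P|^2w_{P'}/w_P+|v_{P'}|^2w_P/w_{P'}$. For any family of partitions, we get $|\sum v_P|^2\le(1+o(1))\sum|v_P|^2/w_P$.

Apply the Gram bound to the sum over $M$ in (14), and then this last bound to the sum over $P$ for each $M$. The result is

$$N_k\le\frac{1+o(1)}{k!}\,p^{-(k+1)/2}\sum_{(P,M)\text{ connected}}\ \prod_{B\in P}\omega_{|B|}, \tag{16}$$

where $\omega_1=A$, $\omega_2=0$, and $\omega_r=n\kappa_r^2D^{r-3}$ for $3\le r\le D$.

*Step 3: counting.* Choose a spanning tree in each connected diagram. It uses $|P|$ edges of $M$ and leaves $2l=k+1-2|P|$ elements free. These can be matched in at most $(2l-1)!!\le D^l$ ways. We may therefore replace the diagrams in (16) by trees. In a tree, each block $B$ has weight $\omega_{|B|}/p$ and each free element has weight $z=\sqrt{D/p}$. These weights absorb the factor $p^{-(k+1)/2}$.

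Let $\mathcal T_h$ be the total weight of the trees with at most $h$ levels of blocks, where a tree on $k$ elements is counted with the factor $1/k!$. One element of the top block is matched to $0$. Each of its other elements is either free or matched into a subtree. The product rule for exponential generating functions gives

$$\mathcal T_0=0,\qquad\mathcal T_{h+1}=\sum_{r=1}^D\frac{\omega_r}p\,\frac{(z+\mathcal T_h)^{r-1}}{(r-1)!}.$$

Let $y=p/(n\kappa^2)$. Condition (13) says that $z+A/p\le(1-\varepsilon)y/2$. Suppose that $z+\mathcal T_h\le y$. The term $r=3$ is then at most $y/2$. Since $\kappa_r^2/(r-1)!\le C^rD^{r-3}$ and $D^2y\to0$, the terms with $r\ge4$ sum to at most

$$\frac y{\kappa^2}\sum_{r\ge4}C^r(D^2y)^{r-3}=o(y).$$

Thus, for large $p$,

$$z+\mathcal T_{h+1}\le(1-\varepsilon)y/2+y/2+o(y)\le y .$$

By induction $\mathcal T_h\le y$ for all $h$, and the lemma follows from (16). ∎

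**Theorem 3.** In model (10), assume (R), and let $D\ge1$ satisfy $D^{18}=o(p)$ and $D^2=o(n/p)$. If

$$\limsup\Big[\Big(\frac n{n_*}\Big)^2+\frac{2\kappa^2n\sqrt D}{p^{3/2}}\Big]<1,$$

then $\operatorname{Corr}_D\to0$. Consequently, under (R) and for fixed $c,\varepsilon\in(0,1/2)$:

(a) If $p^{c-1}\le\tau\le p^{-c}$ and $n\le(1-\varepsilon)n_*$, then $\operatorname{Corr}_D\to0$ for $D\le p^{c/20}$.

(b) If $p\tau=O(1)$ and $n\le p^{3/2-c}$, then $\operatorname{Corr}_D\to0$ for $D\le p^{c'}$, where $c'>0$ depends only on $c$.

**Proof.** We have $1-1/S=s-s^2/S$, and $\|s^2/S\|_6=O(\tau)$ by (R). Hence $Ea_i^2=b^2\tau(1+o(1))$ and $Ea_i^4=O(\tau^2)$, so that $A=nb^2\tau(1+o_P(1))$.

Since $2\kappa^2b^2\tau n^2/p^2=(n/n_*)^2$, condition (13) holds, with some fixed positive margin, on an event $\mathcal E$ that is determined by the scales and has probability tending to one. On $\mathcal E$, apply Lemmas 5 and 6 conditionally on the scales. Its contribution to $E\langle f,u\rangle$ is $o(1)(E|f|^2)^{1/2}$. The contribution of $\mathcal E^c$ is at most $2P(\mathcal E^c)^{1/2}(E|f|^2)^{1/2}$. This proves that $\operatorname{Corr}_D\to0$.

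Finally, $\operatorname{Corr}_D$ is nondecreasing in $n$, so in (a) and (b) we may take the largest permitted $n$. In (a), $n/p$ is of order $\tau^{-1/2}\ge p^{c/2}$, and $n\sqrt D/p^{3/2}=O(\sqrt{D/(p\tau)})\to0$. In (b), $n/n_*\to0$, and any $c'<\min(1/18,\ 2c,\ 1/4-c/2)$ works. ∎

Together, Theorem 2(a) and Theorem 3(a) locate the transition at $n_*$, including the constant.

### 3.4. Examples

We return to the four families considered by Arevalillo and Navarro (2018). In checking (R), the mixing variable is divided by its mean.

#### 3.4.1. The multivariate SN distribution

Here $\tau=0$. Consistent estimation is possible exactly when $n/p\to\infty$. The fast estimator succeeds when $n\gg p^{3/2}$, and polynomials of low degree fail when $n\le p^{3/2-c}$. This agrees with the known order for Gaussian hidden direction models.

#### 3.4.2. The multivariate skew-t distribution

Now $S=V^{-1/2}$ with $V\sim\chi^2_\nu/\nu$. For every fixed $\nu>0$, Theorem 1 shows that the estimator (3) is consistent as soon as $n/p\to\infty$. This includes $\nu\le3$, where the skewness coefficient is undefined but $\eta$ still gives the only asymmetric canonical component.

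Suppose that $\nu\to\infty$. Then $\sqrt\nu(V-1)$ and $1/V$ are eventually bounded in each $L^r$, so $V^{\pm1/2}=1\pm(V-1)/2+O(1/\nu)$ in each $L^r$. Thus (R) holds with $\tau\sim1/(2\nu)$, and

$$n_*\sim\frac{2p\sqrt\nu}{(4-\pi)b^4}=\frac{[\pi+(\pi-2)\alpha_*^2]^2}{2(4-\pi)\alpha_*^4}\;p\sqrt\nu .$$

This gives the table in the Introduction. The formula yields the following values.

| $\alpha_*$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $\lim n_*/(p\sqrt\nu)$ | 10.69 | 2.16 | 1.29 | 0.94 |

#### 3.4.3. The multivariate skew double exponential distribution

Here $S^2$ is proportional to a $\chi^2_{p+1}$ variable, so the mixing distribution depends on the dimension. The preceding expansion gives (R) with $\tau\sim1/(2p)$. Despite its exponential tails, this family has the same threshold $p^{3/2+o(1)}$ as the SN distribution.

#### 3.4.4. The multivariate skew-slash distribution

In this case $S=U^{-1/q}$ with $U$ uniform on $(0,1)$. Theorem 1 applies for every fixed $q>0$. If $q\to\infty$, then (R) holds because $q\log S$ is a standard exponential variable, and $\tau=1/[q(q-2)]$. For $q=p^c$ with $0<c<1/2$, the transition occurs at

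$$n_*\sim\frac{\sqrt2\,pq}{(4-\pi)b^4}.$$

## 4. Summary and concluding remarks

The mixing variable does not change the direction of asymmetry of an SMSN vector, but it determines how difficult that direction is to find. Observations with a larger scale are displaced further along the skewed component, and in high dimension their scales can be read from the data. For any fixed non-degenerate mixing distribution, this gives a fast estimator under the optimal condition $n\gg p$. Near the SN distribution the displacement is weak and has to be amplified by the third moments. This succeeds above $n_*=p/(b\kappa\sqrt{2\tau})$, and Theorem 3 shows that polynomials of low degree cannot improve the constant.

The results have three limitations. Theorem 3 concerns polynomial estimators, and its range of degrees has not been optimized and is small when $\tau$ tends to zero slowly. The cost of the estimator in Theorem 2 grows rapidly as $\varepsilon\to0$, and we have not studied its performance in finite samples. Finally, we have kept $\alpha_*$ bounded away from zero, so the threshold for vanishing skewness is not determined here.

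## References

Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. *Journal of the ACM* 42, 844–856.

Arevalillo, J.M., Navarro, H. (2015). A note on the direction maximizing skewness in multivariate skew-t vectors. *Statistics & Probability Letters* 96, 328–332.

Arevalillo, J.M., Navarro, H. (2018). Maximal skewness projections for scale mixtures of skew-normal vectors. arXiv:1806.08144.

Azzalini, A., Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. *Journal of the Royal Statistical Society B* 61, 579–602.

Azzalini, A., Dalla Valle, A. (1996). The multivariate skew-normal distribution. *Biometrika* 83, 715–726.

Branco, M.D., Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. *Journal of Multivariate Analysis* 79, 99–113.

Capitanio, A. (2012). On the canonical form of scale mixtures of skew-normal distributions. arXiv:1207.0797.

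Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Dudeja, R., Hsu, D. (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Dümbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. *Annals of the Institute of Statistical Mathematics* 50, 471–491.

Fu, D., Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Hallin, M., Ley, C. (2012). Skew-symmetric distributions and Fisher information – a tale of two densities. arXiv:1207.0282.

Hopkins, S.B., Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Proceedings of FOCS 2017*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

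Joshi, N., Koubbi, H., Misiakiewicz, T., Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, H., Sridharan, D.N., Steurer, D., Wiedmer, M. (2026). Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

Loperfido, N. (2010). Canonical transformations of skew-normal variates. *TEST* 19, 146–165.

Malkovich, J.F., Afifi, A.A. (1973). On tests for multivariate normality. *Journal of the American Statistical Association* 68, 176–179.

Montanari, A., Richard, E. (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems* 27.

Móri, T.F., Rohatgi, V.K., Székely, G.J. (1994). On multivariate skewness and kurtosis. *Theory of Probability and Its Applications* 38, 547–551.

Radojičić, U., Nordhausen, K., Virta, J. (2021). Large-sample properties of blind estimation of the linear discriminant using projection pursuit. arXiv:2103.04678.

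Schramm, T., Wein, A.S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50, 1833–1858.

Sohn, Y., Wein, A.S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Tang, R., Han, Y., Zhang, A.R. (2026). Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029.

Tyler, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15, 234–251.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
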